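\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\LOLP}{\mathsf{LOLP}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp Loss of Load Bounds at Every Battery Size for Reversible Markov Net Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Storage for a renewable generator is often sized from the exponential rate $\lambda$ at which the loss of load probability ($\LOLP$) decays with the capacity $B$. This rate alone does not certify any particular battery. Suppose that the net generation is driven by a finite, irreducible, reversible Markov chain, takes nonzero values of both signs, and has mean $\Delta>0$. We prove that $\LOLP\le c^*/(e^{\lambda B}-\rho)$ for every $B\ge0$, where $\rho$ is the ratio of mean deficit to mean surplus. The constant $c^*$ is an explicit functional of the marginal law of the net generation, and it is optimal for every marginal law. For the lost load rate $L$, we prove that $\log(1+\Delta/L)-\lambda B$ is nondecreasing, concave and bounded, with analogues for $\Delta\le0$. The upper bounds and the concavity extend to ergodic reversible Markov processes on Polish spaces whose net generation is bounded and has positive mean.
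\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{battery} lets a wind or solar plant carry surplus energy into periods of deficit, and its capacity must be chosen to meet a reliability target. Deulkar, Nair and Kulkarni \cite{dnk} studied this choice when the net generation (generation minus demand) is driven by a finite reversible Markov chain. Their main theorem states that, under positive drift, the loss of load probability of a battery of capacity $B$ satisfies
\begin{equation}\label{eq:old}
\lim_{B\to\infty}B^{-1}\log\LOLP(B)=-\lambda,
\end{equation}
where $\lambda$ is an eigenvalue determined by the model. They derive two approximate rules from it. A target $\varepsilon$ calls for capacity $\lambda^{-1}\log(1/\varepsilon)$, and dividing the loss by $k$ calls for additional capacity $\lambda^{-1}\log k$. Decay rates have since been applied to shared batteries \cite{dnk2} and to data centers \cite{koksal}, and the fluid model also appears in resource adequacy studies \cite{hanser}.

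The limit \eqref{eq:old} leaves the planner with several questions. Can $\lambda$ certify a battery of a given size? How large can the factor in front of $e^{-\lambda B}$ be? When are the two rules safe?

The queueing literature answers these in part. For a fully specified chain, the stationary law can be computed by spectral or Wiener--Hopf methods \cite{ams,mitra,rogers}. Exact large buffer asymptotics of the loss rate, which already sharpen \eqref{eq:old}, are due to Asmussen and Pihlsg{\aa}rd \cite{ap} for L\'evy input and to Sakuma and Miyazawa \cite{sm} for Markov fluids, including zero drift. Martingale methods give bounds at every buffer size \cite{cps,cpr}. For Markov input, the constants in these results depend on the transition structure through eigenvectors or first passage matrices, and prefactors can be far from one in either direction \cite{clw}. Closest in spirit to our work is that of Elwalid et al.\ \cite{elwalid}. For reversible sources they approximate the loss by $e^{-\lambda B}$ times an estimate of the bufferless loss, and they support this with large deviations bounds. On the shape of the loss curve, Kumaran, Mandjes and Stolyar \cite{kms} proved that the loss rate is convex in the buffer size.

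In this paper we replace \eqref{eq:old}, under the same hypotheses, by
\[
\LOLP(B)\le \frac{c^*}{e^{\lambda B}-\rho}\qquad\text{for all }B\ge0 .
\]
Both $c^*$ and $\rho$ are computed from the histogram of the net generation, so the dynamics enter only through $\lambda$. For every histogram, $c^*$ is exactly the supremum of the asymptotic prefactors of all compatible reversible chains. We also determine when a lower bound of the same order holds uniformly over the chains with given stationary distribution and rates.

We further show that, for any drift, the reciprocal of the logarithmic mean of the rates of lost load and of spilled energy is concave in $B$. For reversible chains this strengthens the convexity in \cite{kms}, and it implies log-convexity. Under positive drift, our results show that the incremental sizing rule is always safe for the lost load rate, whereas both rules can fail for the $\LOLP$. The upper bounds do not involve the number of states, and we extend them and the concavity to general ergodic reversible processes with bounded net generation and positive drift. To our knowledge, the optimal constant and the concavity are new. Our main tool, an indefinite inner product, is classical for two-way diffusion equations and in Markovian Wiener--Hopf theory \cite{beals,williams}.

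Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states the results and proves the main theorem from three lemmas. Section~\ref{sec:sizing} applies the results to sizing. The remaining proofs are in the appendices.

\section{Model and Preliminaries}\label{sec:model}

We use the model of \cite{dnk}. Let $X(t)$ be an irreducible, reversible, continuous-time Markov chain on a set $S$ of $n$ states, with rate matrix $Q$ and stationary distribution $\pi$. The net generation in state $i$ is $r_i\ne0$, and $R=\operatorname{diag}(r_i)$. Both sets $S_\pm=\{i:\pm r_i>0\}$ are nonempty. These assumptions are in force except where they are relaxed in Section~\ref{sec:ext}.

The battery content $b(t)$ moves at rate $r_{X(t)}$, except that it is held at $0$ or $B$ when it would otherwise leave $[0,B]$. Let $(b,X)$ denote the steady state. The loss of load probability and the lost load rate are
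\begin{align*}
\LOLP(B)&=\Pb[b=0,\ r_X<0],\\
L(B)&=\E\big[|r_X|;\ b=0,\ r_X<0\big].
\end{align*}
Put $\mu_i=\pi_i|r_i|$ and
\[
m_\pm=\sum_{i\in S_\pm}\mu_i,\quad p=\sum_{i\in S_-}\pi_i,\quad w=\sum_{i\in S_-}\frac{\pi_i}{|r_i|}.
\]
Thus $\LOLP(0)=p$ and $L(0)=m_-$. The \emph{drift} is $\Delta=m_+-m_-$, and we write $\rho=m_-/m_+$.

We need three symmetric bilinear forms on $\mathbb{R}^S$:
\begin{gather*}
\ip{f}{g}=\sum_{i\in S_-}\mu_if_ig_i,\qquad [f,g]=-\sum_{i\in S}\pi_ir_if_ig_i,\\
\cE(f,g)=\tfrac12\sum_{i\ne j}\pi_iQ_{ij}(f_i-f_j)(g_i-g_j).
\end{gather*}
Write $\|g\|^2=\ip gg$ and $\cE(g)=\cE(g,g)$. Let $V$ be the space of vectors vanishing on $S_+$, with inner product $\ip\cdot\cdot$. The form $[\cdot,\cdot]$ has signature $(|S_-|,|S_+|)$, and it agrees with $\ip\cdot\cdot$ when one argument lies in $V$. For $A=R^{-1}Q$, reversibility gives
\begin{equation}\label{eq:sym}
[f,Ag]=[Af,g]=\cE(f,g).
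\end{equation}
Let $\one$ be the all-ones vector and $\one_-$ the indicator of $S_-$. Let $v\in V$ have entries $1/|r_i|$ on $S_-$. Then $\|\one\|^2=m_-$, $\ip v\one=p$ and $\|v\|^2=w$.

Let $f_i(x)=\Pb[b\le x\mid X=i]$ for $0\le x<B$, extended to $x=B$ by continuity. The standard stationary equations \cite{mitra} read
\begin{equation}\label{eq:ode}
f'=Af,\quad f(0)\in V,\quad f_i(B)=1\ \ (i\in S_-).
\end{equation}
With $u=f(0)\ge0$ (and $u=\one_-$ if $B=0$),
\[
\LOLP=\ip vu,\qquad L=\ip\one u .
\]
Energy is spilled at rate $U=\sum_{i\in S_+}\mu_i(1-f_i(B))$. Since $[\one,f(x)]$ is constant in $x$, we have $U=L+\Delta$.

The largest eigenvalue of $Q-\theta R$ is
\begin{equation}\label{eq:psi}
\psi(\theta)=\max\Big\{\theta[g,g]-\cE(g):\sum_i\pi_ig_i^2=1\Big\}.
\end{equation}
It is simple and has a positive eigenvector. The function $\psi$ is convex and tends to $\infty$ as $\theta\to\pm\infty$, with $\psi(0)=0$ and $\psi'(0)=-\Delta$. We define $\lambda$ and a constant $\kappa>0$ as follows.
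\begin{itemize}
\item If $\Delta\ne0$, then $\lambda$ is the unique nonzero root of $\psi$, which has the sign of $\Delta$. Put $\kappa=\lambda/\Delta$, and let $h>0$ satisfy $Ah=\lambda h$.
\item If $\Delta=0$, then $\lambda=0$. Let $\chi$ solve $Q\chi=r$, and put $\kappa=1/\cE(\chi)$.
\end{itemize}
List the eigenvalues of $A$, with multiplicity, as $0,\lambda,\theta_1,\dots,\theta_{n-2}$, and put $\gamma=\min_k|\theta_k-\lambda|$. Lemma~\ref{lem:spec} shows that they are real, that $\gamma>0$, and that $\lambda$ is the smallest positive one when $\Delta>0$. As $A$ is similar to $R^{-1}Q^\top$, this is the rate in \eqref{eq:old}. Finally, set
\[
s(B)=\frac{e^{\lambda B}-1}{\Delta},\qquad
\Phi(B)=\frac1\Delta\log\Big(1+\frac{\Delta}{L(B)}\Big),
\]
with $s(B)=\kappa B$ and $\Phi=1/L$ if $\Delta=0$. Thus $1/\Phi$ is the logarithmic mean of $L$ and $U$.

\subsection{Two state example}

For $n=2$ and $\Delta\neq0$, the closed form given in \cite{dnk} can be rewritten as
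\begin{equation}\label{eq:two}
\LOLP=\frac{p(1-\rho)}{e^{\lambda B}-\rho},\qquad L=\frac{\rho\Delta}{e^{\lambda B}-\rho}.
\end{equation}
In particular, $\Phi$ is affine with slope $\kappa$. The next section shows how much of this structure survives for larger chains.

\section{Bounds for Every Battery Size}\label{sec:main}

We first describe the whole loss curve for any drift. We then specialize to positive drift, and finally relax the assumptions on the background process.

\subsection{Arbitrary drift: The shape of the loss curve}

\begin{theorem}\label{thm:shape}
The following hold for every value of $\Delta$.

(a) The function $\Phi(B)-\kappa B$ is nondecreasing, concave and bounded on $[0,\infty)$.

(b) For all $B\ge0$,
\begin{equation}\label{eq:formula}
\big(\LOLP(B),\,L(B)\big)=\frac{\big(\xi(B),\,\zeta(B)\big)}{e^{\lambda B}+s(B)\zeta(B)},
\end{equation}
where $\xi(0)=p$, $\zeta(0)=m_-$, $\zeta$ is nonincreasing, and
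\begin{align*}
|\xi(B)-\xi_\infty|&\le2\sqrt{m_-w}\,e^{-\gamma B},\\
0\le\zeta(B)-\zeta_\infty&\le2m_-e^{-\gamma B}.
\end{align*}
The constants $\xi_\infty,\zeta_\infty>0$ are given by \eqref{eq:limits}. For $n=2$, both $\xi$ and $\zeta$ are constant.
\end{theorem}

The proof is in Appendix~\ref{app:shape}. The concavity in (a) is the inequality
\begin{equation}\label{eq:second}
L''\ge (L')^2\Big(\frac1L+\frac1U\Big),
\end{equation}
so both $L$ and $U$ are log-convex. For $\Delta\ne0$, part (a) says that $L=\Delta/(e^{\lambda(B+\beta(B))}-1)$ with $\beta$ positive, nondecreasing, concave and bounded. This is the classical formula for Brownian input \cite{harrison}, applied to a battery enlarged by $\beta(B)$.

Part (b) covers the three asymptotic regimes known from \cite{sm} by one formula with explicit errors. If $\Delta<0$, then $\LOLP\to|\Delta|\xi_\infty/\zeta_\infty$. If $\Delta=0$, then $\LOLP\sim\xi_\infty/(\zeta_\infty\kappa B)$. If $\Delta>0$, then
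\begin{equation}\label{eq:c}
c(Q):=\lim_{B\to\infty}e^{\lambda B}\LOLP(B)=\frac{\xi_\infty}{1+\zeta_\infty/\Delta}.
\end{equation}

\subsection{Positive drift: The optimal $\LOLP$ bound}

Fix $\pi$ and $r$ with $\Delta>0$, and fix $\lambda>0$. Let $\cQ$ be the set of irreducible rate matrices on $S$ that are reversible for $\pi$ and have decay rate $\lambda$. Define $q(g)=\|g\|^2+\ip\one g^2/\Delta$ and
\begin{align}
c^*&=\sup_{g\in V,\ g\ge0,\ g\ne0}\frac{\ip vg\ip\one g}{q(g)},\label{eq:cstar}\\
\delta&=\min_{\emptyset\ne C\subseteq S}\Big|\sum_{i\in C}\pi_ir_i\Big|.\notag
\end{align}
Neither constant depends on $Q$ or $\lambda$. Let $\underline r=\min_ir_i$.

\begin{theorem}\label{thm:main}
Let $\Delta>0$.

(a) For every $Q\in\cQ$ and every $B\ge0$,
\begin{gather}
\LOLP(B)\le\frac{c^*}{e^{\lambda B}-\rho},\quad L(B)\le\frac{\rho\Delta}{e^{\lambda B}-\rho},\label{eq:upper}\\
\LOLP(B)\le\tfrac12\big(p+\sqrt{m_-w}\big)e^{-\lambda B}.\label{eq:simple}
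\end{gather}

(b) The constant $c^*$ is optimal: $\sup_{Q\in\cQ}c(Q)=c^*$. Likewise, $e^{\lambda B}L(B)\to\rho\Delta$ for some $Q\in\cQ$. The supremum in \eqref{eq:cstar} is attained at $g_i=(1/|r_i|-t)_+$, $i\in S_-$, for some real $t$.

(c) For every $Q\in\cQ$ and every $B\ge0$,
\[
\LOLP(B)\ge\frac{\delta}{n|\underline r|}\,e^{-\lambda B}.
\]
If $\delta=0$, then $\inf_{Q\in\cQ}c(Q)=0$.
\end{theorem}

By (b), $c^*$ is found by a one-dimensional search and depends only on the law of $r_X$. By (a) and (c), the data $(\pi,r,\lambda)$ determine the $\LOLP$ up to a bounded factor, simultaneously for all $B$, if and only if no nonempty set of states has zero net drift.

\textit{Back to the two state example:} There $V$ is a line and $c^*=p(1-\rho)$. By \eqref{eq:two}, both bounds in \eqref{eq:upper} are equalities for all $B$. Hence, among reversible chains with given $m_+>m_-$ and $\lambda$, two state chains lose the most energy at every capacity.

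\subsection*{Proof of Theorem~\ref{thm:main}}

We use three lemmas, all for $\Delta>0$, which are proved in Appendix~\ref{app:positive}. The first confines $u$ to an ellipsoid that depends on $Q$ only through $\lambda$. The second constructs extremal chains, and the third treats the lower bound.

\begin{lemma}\label{lem:ell}
For every $Q\in\cQ$ and $B\ge0$,
\begin{equation}\label{eq:ell}
e^{\lambda B}\|u\|^2+\frac{e^{\lambda B}-1}{\Delta}L^2\le L .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:extremal}
If $g\in V$ is strictly positive on $S_-$, then some $Q\in\cQ$ has $c(Q)=\ip vg\ip\one g/q(g)$ and $e^{\lambda B}L(B)\to\ip\one g^2/q(g)$.
\end{lemma}

\begin{lemma}\label{lem:lower}
Let $c_L(Q)=\lim_{B\to\infty}e^{\lambda B}L(B)$. For all $Q\in\cQ$ and $B\ge0$, we have $e^{\lambda B}L(B)\ge c_L(Q)\ge\delta/n$. If $\delta=0$, then $\inf_{Q\in\cQ}c_L(Q)=0$.
\end{lemma}

By Cauchy--Schwarz, $\|g\|^2\ge\ip\one g^2/m_-$, and so
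\begin{equation}\label{eq:cs}
\ip\one g^2\le\rho\Delta\,q(g),
\end{equation}
with equality for $g=\one_-$. Combining \eqref{eq:ell} and \eqref{eq:cs},
\[
L\ge e^{\lambda B}q(u)-L^2/\Delta\ge(e^{\lambda B}-\rho)\,q(u).
\]
Since $u\ge0$, we have $\LOLP\cdot L\le c^*q(u)$. Also $L^2\le\rho\Delta q(u)$. As $L>0$, these give \eqref{eq:upper}. Next, the maximum of the quadratic form $\ip vg\ip\one g$ on the unit sphere of $V$ is $\frac12(\ip v\one+\|v\|\|\one\|)$. Together with $\|u\|^2\le e^{-\lambda B}L$, which follows from \eqref{eq:ell}, this gives \eqref{eq:simple}.

Part (a) implies $c(Q)\le c^*$. Lemma~\ref{lem:extremal} and the continuity of the ratio in \eqref{eq:cstar} then give $\sup_{\cQ} c(Q)=c^*$. The choice $g=\one_-$ gives the statement about $L$. The ratio is scale invariant, so it has a maximizer $g$ by compactness. This $g$ minimizes $c^*q(g)-\ip vg\ip\one g$ over the nonnegative cone. The partial derivative of that function in $g_i$ is
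\[
\mu_i\big(2c^*g_i-\ip\one g(v_i-t)\big),\qquad t=\frac{2c^*}{\Delta}-\frac{\ip vg}{\ip\one g}.
\]
It is nonnegative, and it vanishes if $g_i>0$. So $g$ is proportional to $(v-t)_+$ on $S_-$, which completes (b).

Part (c) follows from Lemma~\ref{lem:lower}, because $L/|\underline r|\le\LOLP\le L\max_iv_i$. \hfill$\blacksquare$

\subsection{General state spaces and irreversible chains}\label{sec:ext}

Now let $X$ be a stationary, ergodic, reversible Markov process with c\`adl\`ag paths in a Polish space. Let $\pi$ be its marginal law, $Q$ its self-adjoint generator on $L^2(\pi)$, and $\cE$ its Dirichlet form. Let $r$ be a bounded Borel function with $\Delta=\int r\,d\pi>0$ and $\pi(r<0)>0$. An example is a stationary one-dimensional diffusion model of wind speed, passed through a turbine power curve. From any initial content the battery eventually fills, so it has a unique steady state. Replace sums by integrals in the definitions above, restrict \eqref{eq:cstar} to bounded $g$, and put
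\[
\lambda=\inf\{\cE(g):[g,g]=1\}\in[0,\infty),\qquad\kappa=\lambda/\Delta.
\]

\begin{theorem}\label{thm:general}
In this setting, $\Phi(B)-\kappa B$ is nondecreasing, concave and $o(B)$. In particular, $B^{-1}\log L(B)\to-\lambda$. The bounds \eqref{eq:upper} and \eqref{eq:simple} hold for all $B\ge0$, and the constants in the $\LOLP$ bounds are finite if $w<\infty$. If $\pi(-\eta<r<0)=O(\eta)$ as $\eta\downarrow0$, then $\LOLP(B)=O(\sqrt B\,e^{-\lambda B})$ and \eqref{eq:old} holds, even when $w=\infty$.
\end{theorem}

Reversibility cannot be dropped from \eqref{eq:upper}. Take the cycle $1\to2\to3\to1$ with unit transition rates and $r=(-1,-1,6)$. Then $\det(Q-\theta R)=-\theta(2\theta-1)(3\theta-4)$, so the decay rate is $1/2$. Here \eqref{eq:ode} holds with $A=R^{-1}Q^\top$ and gives $\LOLP=L=2/3-B/3+O(B^2)$ as $B\downarrow0$. Both bounds in \eqref{eq:upper} equal $2/3-B/2+O(B^2)$, so they fail for small $B$. A guarantee does survive if the chain is symmetrized before the rate is computed.

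\begin{proposition}\label{prop:irr}
Keep the assumptions of Section~\ref{sec:model} except reversibility, and let $\Delta>0$. Let $Q^*$ be the rate matrix of the time reversal, and let $\lambda_s$ be the decay rate of the reversible matrix $(Q+Q^*)/2$. Then, for all $B\ge0$,
\[
\LOLP(B)\le\frac{\sqrt{w\rho\Delta}}{e^{\lambda_sB}-\rho},\qquad L(B)\le\frac{\rho\Delta}{e^{\lambda_sB}-\rho}.
\]
\end{proposition}

Both results are proved in Appendix~\ref{app:ext}.

\section{Battery Sizing}\label{sec:sizing}

We return to finite reversible chains with $\Delta>0$ and examine the two rules of \cite{dnk}.

\subsection{Meeting a target}

By Theorem~\ref{thm:main}(a), a target $\LOLP\le\varepsilon<p$ is always met by
\[
B_\varepsilon=\lambda^{-1}\log(\rho+c^*/\varepsilon).
\]
By part (b), any rule that uses only $(\pi,r,\lambda)$ and is safe throughout $\cQ$ must prescribe at least $B_\varepsilon-o(1)$ as $\varepsilon\downarrow0$. So $B_\varepsilon$ is asymptotically optimal among such rules, including its constant term.

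The rule $B=\lambda^{-1}\log(1/\varepsilon)$ can miss its target by an arbitrarily large factor. Take three states with $\pi$ uniform and $r=(-1,-\eta^2,2)$. Lemma~\ref{lem:extremal} with $g=(1,1/\eta,0)$ gives chains with $c(Q)\sim1/(9\eta)$ as $\eta\downarrow0$.

Such a failure needs widely spread deficits. If all deficits lie in $[d_1,d_2]$, the Kantorovich inequality gives $m_-w\le p^2(d_1+d_2)^2/(4d_1d_2)$. In the wind study of \cite{dnk} with demand $1200$ MW, the quantized deficits range from $150$ to $1170$ MW. By \eqref{eq:simple}, every irreducible reversible chain on those bins with positive drift satisfies
\[
\LOLP(B)\le1.29\,p\,e^{-\lambda B}\qquad(B\ge0).
\]
If a fitted chain is not reversible, Proposition~\ref{prop:irr} applies instead.

\subsection{Enlarging a battery}

By Theorem~\ref{thm:shape}(a), both $e^{\lambda B}L/U$ and $U$ are nonincreasing. Therefore
\[
L(B+x)\le e^{-\lambda x}L(B)\qquad(B,x\ge0).
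\]
Adding capacity $\lambda^{-1}\log k$ thus divides the lost load rate by at least $k$, from any starting size. At $B=0$, this shows that the product form used in \cite{elwalid}, taken with the exact bufferless loss rate, is an upper bound on $L$. The corresponding statement for the $\LOLP$ is false, because $c(Q)>p$ in the three state example above when $\eta$ is small.

Concavity bounds the requirement from the other side. Suppose that $L$ is known at two sizes $B_1<B_2$, and let $\sigma\ge\kappa$ be the slope of the chord of $\Phi$ between them. A target for $L$ corresponds to a value $\Phi_0$ of $\Phi$. If $\Phi_0\ge\Phi(B_2)$, the least sufficient capacity $B$ satisfies
\[
\frac{\Phi_0-\Phi(B_2)}{\sigma}\le B-B_2\le\frac{\Phi_0-\Phi(B_2)}{\kappa}.
\]

\section{Concluding Remarks}

For finite reversible chains with positive drift, the decay rate and the histogram of the net generation certify a battery of any size, with a constant that cannot be improved from these data. For the $\LOLP$, optimality concerns the constant $c^*$. We have not determined the worst chain at each fixed capacity, nor the best constant in Theorem~\ref{thm:main}(c). Diurnal and seasonal cycles are irreversible, and Proposition~\ref{prop:irr} may be conservative for them. Sharp bounds for such models remain to be found.

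\appendices

\section{Proof of Theorem~\ref{thm:shape}}\label{app:shape}

Orthogonal complements are taken with respect to $[\cdot,\cdot]$. Let $Z$ be the plane spanned by $\one$ and $h$, or by $\one$ and $\chi$ if $\Delta=0$. The reality and the sign count of the eigenvalues in the next lemma are classical \cite{mitra}. We include them with the identity that we need.

\begin{lemma}\label{lem:spec}
The form $[\cdot,\cdot]$ has signature $(1,1)$ on $Z$. The space $Z^\perp$ has a $[\cdot,\cdot]$-orthogonal basis $z_1,\dots,z_{n-2}$ with $Az_k=\theta_kz_k$ and $[z_k,z_k]=\operatorname{sgn}\theta_k$. Exactly $|S_-|-1$ of the $\theta_k$ exceed $\max(0,\lambda)$, and the others are less than $\min(0,\lambda)$. For $g\in\mathbb R^S$ and $B\ge0$,
\begin{multline}\label{eq:identity}
[g,e^{BA}g]=e^{\lambda B}[g,g]+s(B)[g,\one]^2\\
+\sum_k|e^{\theta_kB}-e^{\lambda B}|\,[g,z_k]^2 .
\end{multline}
\end{lemma}

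\begin{IEEEproof}
We have $[\one,\one]=-\Delta$. If $\Delta\ne0$, then \eqref{eq:sym} gives $[\one,h]=0$ and $[h,h]=\cE(h)/\lambda$. The latter has the sign of $\Delta$, because $h$ is not constant. If $\Delta=0$, then $A\chi=\one$ and $[\one,\chi]=1/\kappa$. In both cases the signature on $Z$ is $(1,1)$. Hence $\mathbb R^S=Z\oplus Z^\perp$, and both summands are invariant under $A$.

Since $Z^\perp$ contains no nonzero constant, $\cE$ is an inner product on it. The operator $A$ is self-adjoint for this inner product, as $\cE(Af,g)=[Af,Ag]$. Choose an $\cE$-orthogonal eigenbasis. The relation $\cE(z_k,z_l)=\theta_l[z_k,z_l]$ shows that $\theta_k\ne0$, that the basis is $[\cdot,\cdot]$-orthogonal, and that it can be normalized as stated. Sylvester's law of inertia gives the number of positive $\theta_k$. No $\theta_k$ lies strictly between $0$ and $\lambda$, where $\psi<0$. None equals a nonzero $\lambda$, since the kernel of $Q-\lambda R$ is spanned by $h$.

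Now expand $[g,(e^{BA}-e^{\lambda B})g]$ along $Z$ and the $z_k$. The vector $z_k$ contributes $(e^{\theta_kB}-e^{\lambda B})[g,z_k]^2\operatorname{sgn}\theta_k$, which is the stated term. If $\Delta\ne0$, then $h$ contributes $0$, and $\one$ contributes $(1-e^{\lambda B})[g,\one]^2/(-\Delta)$. If $\Delta=0$, the coefficient of $\chi$ in $g$ is $\kappa[g,\one]$, and $(e^{BA}-I)\chi=B\one$. So $Z$ contributes $\kappa B[g,\one]^2$.
\end{IEEEproof}

For $z\in\mathbb R^S$, let $z\otimes z$ be the self-adjoint operator on $V$ with quadratic form $\ip zg^2$. We write $\preceq$ for the order of quadratic forms. Define a self-adjoint operator $G=G(B)$ on $V$ by $\ip g{G\tilde g}=[g,e^{BA}\tilde g]$. Then \eqref{eq:ode} says that $Gu=\one_-$, and \eqref{eq:identity} says that
\begin{align}
G&=e^{\lambda B}H+s(B)\,\one\otimes\one,\label{eq:G}\\
H&=I+\sum_k|e^{(\theta_k-\lambda)B}-1|\,z_k\otimes z_k .\notag
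\end{align}
Thus $H(0)=I$, $H$ is nondecreasing in $B$, and $G$ is positive definite. Put
\[
E_\pm=\sum_{\pm\theta_k>0}z_k\otimes z_k,\qquad M=I+E_-.
\]
Let $g_Z$ be the component of $g$ in $Z$. Expanding $\|g\|^2=[g,g]$ gives
\begin{equation}\label{eq:M}
\ip g{Mg}=\ip g{E_+g}+[g_Z,g_Z]\qquad(g\in V).
\end{equation}

\begin{lemma}\label{lem:H}
The kernel of $E_+$ is a line. If $\phi$ spans it and $\ip\phi{M\phi}=1$, then
\[
0\preceq H^{-1}-\phi\otimes\phi\preceq2e^{-\gamma B}I,
\]
where the right side is read as $0$ if $n=2$.
\end{lemma}

\begin{IEEEproof}
If $n=2$, then $V$ is a line and $H=M=I$. Let $n>2$. The rank of $E_+$ is at most $\dim V-1$. Fix a line in $Z$ on which $[\cdot,\cdot]$ is negative. The vectors $g\in V$ with $g_Z$ on that line form a subspace of codimension at most one. On it, $\ip g{E_+g}\ge\ip g{Mg}$ by \eqref{eq:M}. By the min-max principle, the eigenvalues of $E_+$ relative to $M$ are a simple eigenvalue $0$ and others that are at least $1$.

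Put $\tau=e^{-\gamma B}$. Diagonalizing $M$ and $E_+$ simultaneously gives
\[
(M+E_+/\tau)^{-1}\preceq\phi\otimes\phi+\tau M^{-1}\preceq\phi\otimes\phi+\tau I .
\]
By the definition of $\gamma$, we have $H\succeq\tau I+(1-\tau)(M+E_+/\tau)$. Matrix inversion is order reversing and convex, so
\[
H^{-1}\preceq\tau I+(1-\tau)(M+E_+/\tau)^{-1}\preceq\phi\otimes\phi+2\tau I .
\]
Finally, $\ip\phi{z_k}=0$ whenever $\theta_k>0$, so $\ip\phi{H\phi}\le\ip\phi{M\phi}=1$. Cauchy--Schwarz gives $\ip g\phi^2\le\ip g{H^{-1}g}$ for all $g\in V$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:shape}(b)]
Define $\xi=\ip v{H^{-1}\one_-}$, $\zeta=\ip\one{H^{-1}\one_-}$ and
\begin{equation}\label{eq:limits}
\xi_\infty=\ip v\phi\ip\one\phi,\qquad\zeta_\infty=\ip\one\phi^2 .
\end{equation}
By \eqref{eq:G}, the solution of $Gu=\one_-$ is
\[
u=\frac{H^{-1}\one_-}{e^{\lambda B}+s(B)\zeta},
\]
which is \eqref{eq:formula}. The function $\zeta$ is nonincreasing because $H$ is nondecreasing. The error bounds follow from Lemma~\ref{lem:H}.

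We next show that $\ip\one\phi\ne0$. By \eqref{eq:M}, $[\phi_Z,\phi_Z]=1$. If $\Delta<0$, the vectors of $Z$ orthogonal to $\one$ are the multiples of $h$. If $\Delta=0$, they are the multiples of $\one$. In both cases the form is nonpositive on them, so $[\one,\phi]\ne0$. If $\Delta>0$, then \eqref{eq:ode} and $[h,\one]=0$ give
\[
e^{\lambda B}\ip hu=[h,f(B)-\one]=\sum_{i\in S_+}\mu_ih_i(1-f_i(B)).
\]
The right side is at least $U\min h\ge\Delta\min h$. Hence $\zeta\ge e^{\lambda B}L\ge\Delta\min h/\max h$, and $\zeta_\infty>0$.

Since $u\ge0$, the limit $\ip\one\phi\phi$ of $H^{-1}\one_-$ is nonnegative. We may therefore choose the sign of $\phi$ so that $\phi\ge0$, and then $\xi_\infty>0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:shape}(a)]
The idea is to evaluate the stationary solution at half capacity. Let $W=e^{BA/2}V$, $g=e^{BA/2}u$ and $y=\one-g$. Since $G$ is positive definite, so is $[\cdot,\cdot]$ on $W$. As $\dim W=|S_-|$, the form is negative definite on $W^\perp$. For $a\in V$,
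\[
[e^{BA/2}a,y]=\ip a{\one_--Gu}=0,
\]
so $y\in W^\perp$. It follows that
\[
[g,g]=\ip u{Gu}=L,\qquad[y,y]=-\Delta-L=-U .
\]
Moreover $y\ne0$, because $u\ne\one$. So $U>0$, and $\Phi$ is well defined.

Write $Ag=a_1+a_2$ with $a_1\in W$ and $a_2\in W^\perp$. Since $[e^{BA/2}a,Ag]=\ip a{G'u}$ for $a\in V$, we have $a_1=e^{BA/2}G^{-1}G'u$. Differentiating $L=\ip{\one_-}{G^{-1}\one_-}$ in $B$ gives
\begin{align*}
L'&=-\ip u{G'u}=-[g,Ag],\\
L''&=2\ip{G'u}{G^{-1}G'u}-\ip u{G''u}\\
&=2[a_1,a_1]-[Ag,Ag]=[a_1,a_1]-[a_2,a_2].
\end{align*}
Now $[a_1,g]=-L'$, and $[a_2,y]=[Ag,\one-g]=L'$. Apply Cauchy--Schwarz in $W$, and in $W^\perp$ with the sign of the form reversed. This gives
\[
[a_1,a_1]\ge(L')^2/L,\qquad-[a_2,a_2]\ge(L')^2/U,
\]
which proves \eqref{eq:second}. Since $\Phi'=-L'/(LU)$,
\[
\Phi''=\frac{(L')^2(1/L+1/U)-L''}{LU}\le0 .
\]

By \eqref{eq:formula}, $\Phi(B)-\kappa B$ equals $\Delta^{-1}\log(1+\Delta/\zeta(B))$, or $1/\zeta(B)$ if $\Delta=0$. It is nondecreasing because $\zeta$ is nonincreasing. If $\Delta\ge0$, it is bounded because $\zeta_\infty>0$. If $\Delta<0$, replace $r$ by $-r$ and $b$ by $B-b$. This exchanges $L$ and $U$, leaves $\Phi$ and $\kappa$ unchanged, and makes the drift positive.
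\end{IEEEproof}

\section{Lemmas for $\Delta>0$}\label{app:positive}

\subsection{Proof of Lemma~\ref{lem:ell}}

We have $L=\ip u{Gu}$. Substitute \eqref{eq:G} and use $H\succeq I$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:extremal}}

Put $a=\ip\one g/\Delta$ and $h=g+a\one>0$. Then $[h,\one]=0$, that is, $\sum_{i\in S_-}\mu_ih_i=am_+$. Allow transitions only between $S_-$ and $S_+$, with
\[
\pi_iQ_{ij}=\pi_jQ_{ji}=\frac{\lambda\mu_i\mu_jh_i}{m_+g_i}\qquad(i\in S_-,\ j\in S_+).
\]
This chain is irreducible and reversible for $\pi$. For $i\in S_-$ and $j\in S_+$ we have $h_i-h_j=g_i$. Summing over neighbors gives
\[
\pi_i(Qh)_i=-\lambda\mu_ih_i,\qquad\pi_j(Qh)_j=\lambda\mu_ja=\lambda\mu_jh_j.
\]
Thus $Qh=\lambda Rh$. Since $h>0$, we get $\psi(\lambda)=0$, and so $Q\in\cQ$.

The vector $g=h-a\one$ lies in $Z$, so $E_\pm g=0$. Hence $\phi=g/\|g\|$. Both limits now follow from \eqref{eq:formula} and \eqref{eq:limits}. \hfill$\blacksquare$

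\subsection{Proof of Lemma~\ref{lem:lower}}

By Theorem~\ref{thm:shape}(b),
\[
e^{\lambda B}L\ge\frac{\zeta}{1+\zeta/\Delta}\ge\frac{\zeta_\infty}{1+\zeta_\infty/\Delta}=c_L(Q).
\]
Normalize $h$ so that $\max h=1$. By \eqref{eq:M},
\[
1=[\phi_Z,\phi_Z]=\ip h\phi^2/[h,h]-\zeta_\infty/\Delta .
\]
As $\phi\ge0$, it follows that
\[
c_L(Q)=[h,h]\,\ip\one\phi^2/\ip h\phi^2\ge[h,h].
\]

For $0\le t\le1$, let $J(t)=[\one,(h-t)_+]$. Then $\int_0^1J\,dt=[h,h]/2$. By \eqref{eq:sym},
\[
J(t)=[h,(1-t/h)_+]=\lambda^{-1}\cE\big(h,(1-t/h)_+\big)\ge0,
\]
because $(1-t/h)_+$ is a nondecreasing function of $h$. The function $J$ is linear on each of at most $n$ intervals, whose lengths $l_k$ sum to one. Its slope $\sum_{i:h_i>t}\pi_ir_i$ has modulus at least $\delta$. As $J\ge0$, its integral over the $k$th interval is at least $\delta l_k^2/2$. Therefore $[h,h]\ge\delta\sum_kl_k^2\ge\delta/n$.

Now suppose that $\sum_{i\in C}\pi_ir_i=0$ for some nonempty $C$. Then $C$ meets both $S_-$ and $S_+$, and $S\setminus C$ has positive drift. Define $Q^\eta$ by setting $\pi_iQ^\eta_{ij}=1$ for distinct states on the same side of this partition, and $\pi_iQ^\eta_{ij}=\eta$ for states on opposite sides. Let $\lambda_\eta$ and $L_\eta$ be its decay rate and lost load rate.

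Pick $i\in C\cap S_-$, and let $g=\one_C+\sqrt\eta\,\one_{\{i\}}$. Then $[g,g]\ge2\mu_i\sqrt\eta$ and $\cE(g)=O(\eta)$. By \eqref{eq:psi}, $\lambda_\eta\le\cE(g)/[g,g]\to0$ as $\eta\downarrow0$.

For fixed $B$, the operator $G$ is continuous in $\eta$. At $\eta=0$, it is the direct sum of the invertible operators of the chains on $C$ and on $S\setminus C$. (The second is absent if $S\setminus C\subseteq S_+$.) So $L_\eta(B)\to L_0(B)$, a weighted sum of the lost load rates of these chains. Both have nonnegative drift, so $L_0(B)\to0$ as $B\to\infty$ by \eqref{eq:formula}. For every $B$,
\[
\limsup_{\eta\downarrow0}c_L(Q^\eta)\le\lim_{\eta\downarrow0}e^{\lambda_\eta B}L_\eta(B)=L_0(B).
\]
Hence $c_L(Q^\eta)\to0$. Multiplying $Q^\eta$ by $\lambda/\lambda_\eta$ only rescales $B$ in \eqref{eq:ode}. This places the matrix in $\cQ$ without changing $c_L$. \hfill$\blacksquare$

\section{Proofs of the Extensions}\label{app:ext}

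\subsection{Proof of Theorem~\ref{thm:general}}

Write $(\cdot,\cdot)$ for the inner product of $L^2(\pi)$, and $r^-=\max(-r,0)$. Let $u(x)=\Pb[b=0\mid X=x]$ on $\{r<0\}$ and $u=0$ elsewhere. We approximate $X$ by finite chains whose decay rates are at least $\lambda$. Convergence at $B=0$ involves only the marginals, so fix $B>0$.

\emph{Step 1: Reduction to a finite horizon.} Let $\ell^x(t)$ be the energy unserved by time $t$ when the initial content is $x$. Its derivative is $r^-(X(t))\one\{b(t)=0\}$ almost everywhere. A larger initial content gives a content at least as large at all times, hence no more unserved energy and no less spill on any interval. So $\dot\ell^x\le\dot\ell^0$, and the energy balance gives $\ell^0(T)-\ell^x(T)\le B$. Comparing with the stationary battery, we get, for bounded Borel $k$,
\begin{equation}\label{eq:horizon}
\Big|\ip ku-\frac1T\,\E\int_0^Tk(X(t))\,d\ell^0(t)\Big|\le\frac{B\|k\|_\infty}{T}.
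\end{equation}
The path $\ell^0$ depends continuously on the cumulative net generation in the uniform norm \cite[Sec.~14.8]{whitt}. When the rates are uniformly bounded, uniform convergence of $\ell^0$ implies weak convergence of $\dot\ell^0$ in $L^2[0,T]$. So the integral in \eqref{eq:horizon} is a bounded continuous functional of the paths $(r(X),k(X))$ on uniformly bounded subsets of $L^2[0,T]^2$.

\emph{Step 2: Finite chains.} For integers $j>2\lambda\|r\|_\infty$, let $K_j=j(j-Q)^{-1}$. This is a self-adjoint Markov operator, and $j(K_j-I)g\to Qg$ on the domain of $Q$. Let $g_1,g_2,\dots$ be dense in that domain for the graph norm. Choose increasing finite partitions that generate the Borel sets, with conditional expectations $\Pi_j$, so fine that
\[
\|(\Pi_jK_j\Pi_j-K_j)g_l\|_{L^2(\pi)}\le j^{-2}\qquad(l\le j).
\]
With $\Pi_0g=\int g\,d\pi$, put
\begin{align*}
Q_j&=j(\Pi_jK_j\Pi_j-I)+j^{-1}(\Pi_0-I),\\
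r^j&=\Pi_j\Big(\frac{jr}{j-\lambda r}\Big)+\eta_j,
\end{align*}
where $\eta_j\in[0,1/j]$ is chosen so that $r^j$ has no zero value. On the range of $\Pi_j$, the operator $Q_j$ generates an irreducible reversible chain $X^j$ on the cells of positive measure. We take $X^j$ stationary. Also $r^j\to r$ boundedly and in $L^2(\pi)$. For large $j$, the pair $(X^j,r^j)$ therefore satisfies the assumptions of Section~\ref{sec:model} and has positive drift.

Let $g$ be in the range of $\Pi_j$, and let $y=K_jg$, so that $j(g-y)=-Qy$. Using $\cE(y)\ge\lambda[y,y]$, and then minimizing pointwise over $y$,
\begin{align*}
-(g,Q_jg)&\ge j(g,g-y)=j(g-y,g-y)+\cE(y)\\
&\ge\int\big(j(g-y)^2-\lambda ry^2\big)\,d\pi\\
&\ge-\lambda\int\frac{jr}{j-\lambda r}\,g^2\,d\pi\ge-\lambda\int r^jg^2\,d\pi .
\end{align*}
By \eqref{eq:psi}, the decay rate of $(X^j,r^j)$ satisfies $\lambda_j\ge\lambda$.

\emph{Step 3: Convergence.} We have $Q_j\to Q$ on the span of the $g_l$, which is a core. By the Trotter--Kato theorem \cite[Ch.~1, Thm.~6.1]{ek}, the contraction semigroups $e^{tQ_j}$ converge strongly to $e^{tQ}$, uniformly for bounded $t$.

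Let $k$ be bounded, $k^j=\Pi_jk$, and $Y^j=(r^j(X^j),k^j(X^j))$. Mixed moments of $Y^j$ are matrix elements of products of semigroups and multiplication operators, all uniformly bounded and strongly convergent. So the finite-dimensional laws of $Y^j$ converge to those of $Y=(r(X),k(X))$. Moreover,
\[
\E\,|k^j(X^j(t))-k^j(X^j(0))|^2=2(k^j,k^j-e^{tQ_j}k^j)
\]
converges to $2(k,k-e^{tQ}k)$ uniformly for $t\le1$, and the same holds for $r^j$. Thus replacing the paths by their step approximations on a fine time grid causes a mean square error that is uniformly small for large $j$. Hence $Y^j\to Y$ in law in $L^2[0,T]^2$.

Apply \eqref{eq:horizon} to both processes, and let $j\to\infty$ and then $T\to\infty$. Indexing the quantities of $X^j$ by $j$, we obtain $\ip{k^j}{u^j}_j\to\ip ku$. The choice $k=\one$ gives $L_j\to L$. The choice $k=u$ gives
\[
\liminf_j\|u^j\|_j^2\ge\lim_j\big(2\ip{k^j}{u^j}_j-\|k^j\|_j^2\big)=\|u\|^2 .
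\]
Since $\lambda_j\ge\lambda$, inequality \eqref{eq:ell} passes to the limit.

\emph{Step 4: A lower bound.} Let $D_t=-\int_0^tr(X(t'))\,dt'$. At least $(D_t-B)_+$ units of energy go unserved during $[0,t]$, so
\begin{equation}\label{eq:deficit}
\E(D_t-B)_+\le tL(B)\qquad(B\ge0).
\end{equation}
Let $\theta>\lambda$. Some $g$ has $\theta[g,g]>\cE(g)$, so the spectral projection of $Q-\theta r$ on $[a,\infty)$ is nonzero for some $a>0$. By density, it is nonzero on some bounded $k$. The Feynman--Kac formula gives
\[
\|k\|_\infty^2\,\E e^{\theta D_t}\ge(k,e^{t(Q-\theta r)}k),
\]
and the right side grows exponentially in $t$. In particular, $D_t\le B$ cannot hold almost surely for all $t$, so $L(B)>0$ by \eqref{eq:deficit}. Furthermore,
\[
e^{\theta x}\le1+\theta x_++\theta^2\int_0^\infty e^{\theta B}(x-B)_+\,dB .
\]
If $\int_0^\infty e^{\theta B}L(B)\,dB$ were finite, \eqref{eq:deficit} would make $\E e^{\theta D_t}$ grow at most linearly. So this integral is infinite for every $\theta>\lambda$.

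\emph{Step 5: Conclusion.} Since $L>0$, the bounds \eqref{eq:upper} and \eqref{eq:simple} follow from \eqref{eq:ell} as in the proof of Theorem~\ref{thm:main}. As $q(g)\ge\|g\|^2$, we have $c^*\le\sqrt{m_-w}$.

The functions $\log(1+\Delta_j/L_j(B))-\lambda B$ are nondecreasing and concave, by Theorem~\ref{thm:shape} and $\lambda_j\ge\lambda$. So is their finite pointwise limit $\Delta\Phi(B)-\lambda B$. Hence $\Delta\Phi(B)/B$ has a finite limit $\lambda'\ge\lambda$. Since $L=\Delta/(e^{\Delta\Phi}-1)$ and $e^{\Delta\Phi}\ge1/\rho>1$, we get $B^{-1}\log L\to-\lambda'$. Step~4 forces $\lambda'=\lambda$.

Finally, \eqref{eq:upper} gives $L\le m_-e^{-\lambda B}$, and then \eqref{eq:ell} gives $\|u\|^2\le m_-e^{-2\lambda B}$. By Cauchy--Schwarz, for $0<\eta\le1$,
\[
\LOLP\le\pi(-\eta<r<0)+\|u\|\Big(\int_{r\le-\eta}\frac{d\pi}{|r|}\Big)^{1/2}.
\]
Under the last hypothesis of the theorem, the integral is $O(1+\log(1/\eta))$. Taking $\eta=e^{-\lambda B}$ gives $\LOLP=O(\sqrt Be^{-\lambda B})$. Together with $\LOLP\ge L/\|r\|_\infty$, this proves \eqref{eq:old}. \hfill$\blacksquare$

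\subsection{Proof of Proposition~\ref{prop:irr}}

Without reversibility, \eqref{eq:ode} holds with $A=R^{-1}Q^*$, and $[\one,f(x)]=L$ still holds for all $x$. Let $\cE$ be the Dirichlet form of $(Q+Q^*)/2$, and put $g(x)=f(x)+(L/\Delta)\one$. By \eqref{eq:psi},
\[
\frac{d}{dx}[g,g]=2\cE(g)\ge2\lambda_s[g,g].
\]
At $x=0$, we have $[g,g]=q(u)$. At $x=B$, we have $g=(U/\Delta)\one-y$, where $y=\one-f(B)$ vanishes on $S_-$ and $[y,\one]=-U$. By Cauchy--Schwarz on $S_+$,
\[
[g(B),g(B)]=\frac{U^2}{\Delta}+[y,y]\le\frac{U^2}\Delta-\frac{U^2}{m_+}=\frac{\rho U^2}{\Delta}.
\]
Integrating the differential inequality and using \eqref{eq:cs},
\[
\frac{L^2}{\rho\Delta}\le q(u)\le e^{-2\lambda_sB}\,\frac{\rho U^2}{\Delta}.
\]
So $L\le\rho e^{-\lambda_sB}U$. Since $U=L+\Delta$, this gives $U\le\Delta/(1-\rho e^{-\lambda_sB})$, and hence
\[
q(u)\le\frac{\rho\Delta}{(e^{\lambda_sB}-\rho)^2}.
\]
The two bounds follow from $\LOLP^2\le w\,q(u)$ and $L^2\le\rho\Delta\,q(u)$. \hfill$\blacksquare$

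\end{document}
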